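# Finite-time observers for almost all tanh recurrent neural networks with more outputs than inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies state estimation for discrete-time recurrent neural networks (RNNs) with $n$ tanh neurons, a linear readout and known inputs. If the outputs outnumber the inputs, then for Lebesgue-almost all weights $2n+1$ consecutive output samples determine the state, for *every* input sequence. No stability assumption is needed, and the required number of outputs is sharp unless it exceeds $n$. Inputs with values in a prescribed countable set do not count, and square systems are covered if one input takes such values at $4n$ instants. With bounded inputs and more outputs than inputs, the result yields a deadbeat observer with a Hölder bound on the effect of disturbances. It also yields a separation principle: a continuous state feedback that achieves incremental input-to-state stability with respect to bounded references can be implemented from the outputs without losing this property. The proof relies on Ax's functional version of Schanuel's conjecture.

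---

Control design based on recurrent neural networks (RNNs) usually requires the state of the model, which has no physical meaning and cannot be measured. A common remedy is to impose *incremental input-to-state stability* ($\delta$ISS) [1] during training, so that a copy of the model acts as an observer [2]. This excludes plants with several equilibria, self-sustained oscillations or chaotic motions.

D'Amico, La Bella and Farina [3] showed that a state feedback, computed from a linear matrix inequality (LMI), can confer $\delta$ISS on an RNN that lacks it. In that case the copy of the model need not converge, and one must ask which networks admit an observer at all. Observability of a nonlinear system depends on the input, and in a feedback loop the input is not chosen for the benefit of the observer. The relevant property is therefore observability for all inputs.

This paper shows that, for tanh networks and outside a null set of weights, this property is guaranteed by counting inputs and outputs.

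### A. State of the art and contribution

The observer in [3, Prop. 13] requires, for tanh networks, a gain $L$ with $\|A-LC\|<1$. Sharper contraction certificates for monotone activations, together with an observer design and a separation principle, are given in [4]. These conditions use only bounds on the slopes of the activations, and they fail on open sets of weights.

Albertini and Sontag [5] characterized observability of RNNs under a generic condition on the input matrix. Their notion requires that two states be distinguished by *some* input. The number of measured neurons needed by threshold and ReLU networks is studied in [6].

For general smooth systems, the window of $2n+1$ samples goes back to Takens [7] and Aeyels [8]. Observability for all inputs is generic when the outputs outnumber the inputs, as proved by Gauthier and Kupka [9] in continuous time and by Ammar and Vivalda [10] in discrete time. These are the results closest to ours. Their transversality arguments perturb the system in an infinite-dimensional function space, and give no information about a prescribed finite-dimensional family. An RNN has a linear output map and uses the same weights at every step, so it cannot be perturbed independently at the points of a trajectory.

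We prove such a theorem within the family of tanh networks of any fixed size. Transversality is replaced by a count of transcendence degrees based on Ax's theorem [11]. The quantity counted is a predimension in the sense of Hrushovski (see [12]), and the way generic parameters enter Ax's inequality follows Bays, Kirby and Wilkie [13]. The new step is to show that this quantity is exhausted along any sufficiently long pair of indistinguishable trajectories. We then derive a finite-time observer and a $\delta$ISS output-feedback controller, also for weights where every slope-based observer condition fails.

The results concern fully parametrized networks in which every neuron is a tanh. They do not cover the identity activations allowed in [3], and they do not give a test for an individual set of weights.

### B. Paper outline

Section I introduces the class of networks. Section II proves the observability condition, shows that it is sharp, and compares it with LMI conditions. Section III constructs the observer, and Section IV uses it for control design. Section V concludes. The proofs of the auxiliary propositions are collected in the Appendix.

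### C. Notation and basic definitions

The Euclidean norm and its induced matrix norm are denoted by $\|\cdot\|$. We write $\|\vec u\|_\infty=\sup_k\|u(k)\|$, $(t)_+=\max(t,0)$, and $\mathbf 1$ for a vector of ones. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones. For fields $E\subseteq E'$, $\operatorname{td}(E'/E)$ is the transcendence degree. The field generated by $E$ and the entries of a vector $a$ is $E(a)$.

**Definition 1** ([1], [3]). A system $x(k+1)=f^o(x(k),u(k))$, with given sets of states and input values, is $\delta$ISS if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that any two solutions satisfy
$$\|x(k)-x'(k)\|\le\beta(\|x(0)-x'(0)\|,k)+\gamma(\|\vec u-\vec u'\|_\infty),\qquad k\ge0 .$$

We use three known results.

**Property 1** ([14, Ch. VIII, §5]). Let $E\subseteq\mathbb F$ be fields of characteristic zero and let $a\in\mathbb F^d$. Then
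$$T(a/E)=\{\partial a:\ \partial:\mathbb F\to\mathbb F\text{ is a derivation vanishing on }E\}$$
is an $\mathbb F$-vector space of dimension $\operatorname{td}(E(a)/E)$.

**Property 2** ([15]). Let $\lambda_1,\dots,\lambda_d$ be nonconstant affine functions on $\mathbb R^b$, with $\lambda_i\ne\pm\lambda_j$ for $i\ne j$. Then $1,\tanh\lambda_1,\dots,\tanh\lambda_d$ are linearly independent over $\mathbb R$.

**Theorem 1** ([11, Thm. 3]). Let $g=(g_1,\dots,g_d)$ be real analytic functions of $\theta$ on an open ball, such that no nontrivial rational linear combination of them is constant. Then
$$\operatorname{td}\big(\mathbb R(g,e^{g_1},\dots,e^{g_d})/\mathbb R\big)\ge d+\operatorname{rank}(\partial g/\partial\theta).$$

## I. Problem statement

We consider the networks
$$x(k+1)=f(Ax(k)+Bu(k)),\qquad y(k)=Cx(k),\tag{1}$$
where $x(k)\in\mathbb R^n$, $u(k)\in\mathbb R^m$ and $y(k)\in\mathbb R^l$. The input is known, so a feedthrough term $Du(k)$ can be subtracted from the output and is omitted. The weights are collected in $\theta=(A,B,C)\in\mathbb R^p$, with $p=n(n+m+l)$.

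**Assumption 1.** The function $f$ is tanh, applied element-wise, and $1\le l<n$.

If $l\ge n$, almost every $C$ is injective and one sample determines the state.

**Definition 2.** A sequence $u(0),\dots,u(N-1)$ is *universal* for (1) if any two distinct initial states in $\mathbb R^n$, driven by this sequence, produce different sequences $y(0),\dots,y(N)$.

Fix a countable set $\mathcal Q\subset\mathbb R$, possibly finite or empty. Let $m_{\mathcal Q}(u)$ be the number of entries of $u\in\mathbb R^m$ that lie outside $\mathcal Q$. For $\mathcal Q=\emptyset$, this number is $m$.

### A. Example 1: echo state networks

The network $\chi(k+1)=\tanh(W_x\chi(k)+W_uu(k)+W_yy(k))$, with $y(k)=W_{out}\chi(k)$, has the form (1) with $A=W_x+W_yW_{out}$, $B=W_u$ and $C=W_{out}$. For fixed $W_y$ this change of parameters is a diffeomorphism. Statements about almost all $\theta$ therefore hold for almost all $(W_x,W_u,W_{out})$.

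### B. Example 2: biases and digital inputs

A bias vector is a column of $B$ driven by the constant input $1$. It does not contribute to $m_{\mathcal Q}$ if $1\in\mathcal Q$. The same holds for switches and quantized actuators whose levels belong to $\mathcal Q$.

## II. A sufficient condition for the observability of RNNs under all inputs

**Theorem 2.** Let Assumption 1 hold. There is a set $\mathcal N\subset\mathbb R^p$ of Lebesgue measure zero, depending only on $n,m,l,\mathcal Q$, such that for every $\theta\notin\mathcal N$ each sequence $u(0),\dots,u(N-1)$ satisfying one of the following conditions is universal.

- **(a)** $m_{\mathcal Q}(u(k))<l$ for all $k$, and $N\ge2(n-l)+2$.
- **(b)** $m_{\mathcal Q}(u(k))\le l$ for all $k$, with strict inequality for at least $4(n-l)$ values of $k$.

In particular, if $l>m$, every input sequence of length $2n$ is universal.

*Proof.* **Step 1: an analytic family of indistinguishable pairs.** Let $S_k$ be the set of positions at which $u(k)$ lies outside $\mathcal Q$, and let $m_k=|S_k|$. There are countably many choices of $N$, of the sets $S_k$, and of the input values outside these positions. We may therefore fix one choice satisfying (a) or (b). After discarding final samples, we may assume $m_{N-1}<l$. In both cases $N\ge4$.

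Consider the tuples formed by $\theta$, two distinct initial states and the inputs at the positions $S_k$, for which the two output sequences coincide. They form an analytic subset of an open set, hence a countable union of analytic manifolds [16].

Suppose, for a contradiction, that the projection of this set on $\theta$ has positive measure. By Sard's theorem, the projection is a submersion at some point of one of these manifolds. It thus has an analytic section on a ball $\Omega\subset\mathbb R^p$. We obtain inputs $u(k)$ and trajectories $x(k),x'(k)$, all analytic in $\theta\in\Omega$, such that $\delta x=x-x'$ satisfies
$$\delta x(0)\ne0,\qquad C\,\delta x(k)=0,\quad k=0,\dots,N.\tag{2}$$
The entries of $u(k)$ outside $S_k$ are constant.

Let $\mathbb F$ be the field of fractions of the analytic functions on $\Omega$, and let $\mathbb K=\mathbb R(\theta)\subset\mathbb F$. From now on, equalities and ranks are understood over $\mathbb F$.

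Call a matrix *generic* if it is a rational function of $\theta$ whose range has nonempty interior. All minors of a generic matrix are nonzero. Genericity is preserved under left multiplication by a constant matrix of full row rank, and under right multiplication by a constant matrix of full column rank. The matrices
$$B,\qquad C,\qquad CA^{-1},\qquad A^{-1}[\,q\ \ B\,]\quad(q\in\mathbb Q^n\setminus\{0\})$$
are generic.

Since $A$ is invertible and tanh is injective, $\delta x(k)\ne0$ for all $k$. Any $l$ columns of $C$ are independent, so (2) gives
$$|J_k|\ge l+1,\qquad\text{where }J_k=\{i:\delta x_i(k)\ne0\}.\tag{3}$$

**Step 2: the dimension count.** Set $v(k)=Ax(k)+Bu(k)$ and $v'(k)=Ax'(k)+Bu(k)$. For $1\le k\le N$ define the vectors in $\mathbb F^{2n}$
$$z_k=(x(k),x'(k)),\qquad w_k=(v(k-1),v'(k-1)).$$
Entry by entry,
$$z_k=\tanh w_k,\qquad e^{2w_k}=\frac{1+z_k}{1-z_k}.\tag{4}$$

Let $V_k$ be the $\mathbb Q$-vector space spanned by $\mathbb R$ and the entries of $w_k,\dots,w_N$. Set $V_{N+1}=\mathbb R$ and $b_k=\dim_{\mathbb Q}V_k/V_{k+1}$. Define
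$$H_k=\{h\in\mathbb F^{2n}:\ a^Th=0\text{ for all }a\in\mathbb Q^{2n}\text{ with }a^Tw_k\in V_{k+1}\}.$$
This space has dimension $b_k$ and a basis of rational vectors. The two spaces
$$P_k=\{e:(e,e)\in H_k\},\qquad R_k=\{e-e':(e,e')\in H_k\}$$
also have rational bases. Write $\dim P_k=n-s_k$ and $\dim R_k=\rho_k$, so that $b_k=n-s_k+\rho_k$.

Next, introduce the fields
$$G_k=\mathbb K(z_k,\dots,z_N,\,w_{k+1},\dots,w_N),\qquad F_k=G_k(w_k),\qquad G_{N+1}=\mathbb K,$$
and the integers
$$\pi_k=\operatorname{td}(F_k/\mathbb K)-\sum_{j=k}^Nb_j .$$
We claim that
$$\pi_k\ge0.\tag{5}$$

Choose a basis $g_1,\dots,g_d$ of $V_k/\mathbb R$ among the entries of $2w_k,\dots,2w_N$, so that $d=\sum_{j\ge k}b_j$. By adding $d'$ entries of $\theta$, complete it to a basis, modulo $\mathbb R$, of the span of $V_k$ and all entries of $\theta$. The Jacobian of this basis has rank $p$, so Theorem 1 gives transcendence degree at least $d+d'+p$. Removing the $d'$ exponentials of entries of $\theta$ lowers it by at most $d'$. By (4), the remaining generators lie in $F_k$. Hence $\operatorname{td}(F_k/\mathbb R)\ge d+p$, which is (5).

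We now split $\pi_k$ into contributions of single steps. Set
$$\begin{aligned}
\varphi_k&=\dim T(w_k/G_k),&\chi_k&=b_k-\dim T(z_k/G_{k+1}),\\
\mu_k&=\dim T(z_k/F_{k+1})\quad(k<N),\qquad&\nu_k&=\dim T(w_k/G_k(z_{k-1}))\quad(k\ge2).
\end{aligned}$$
We have $G_{k-1}=G_k(z_{k-1})(w_k)$ and $G_k=F_{k+1}(z_k)$. Property 1 and the additivity of transcendence degrees therefore give
$$\pi_k=\varphi_k-\chi_k-\sum_{j=k+1}^N(\chi_j-\nu_j),\tag{6}$$
$$\pi_k-\pi_{k+1}=\mu_k+\varphi_k-b_k\qquad(k<N).\tag{7}$$

The derivations in Property 1 are purely algebraic and need not obey the chain rule for tanh. They are nevertheless constrained by the spaces $H_k$. Let $\Gamma_k=\operatorname{diag}(1-x_i(k)^2)$ and $\Gamma_k'=\operatorname{diag}(1-x_i'(k)^2)$. We use three facts.

- **(F1)** If $\partial$ vanishes on $G_k$, then $\partial w_k\in H_k$.
- **(F2)** If $\partial$ vanishes on $G_{k+1}$, then $\partial z_k=(\Gamma_ke,\Gamma_k'e')$ for some $(e,e')\in H_k$.
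- **(F3)** If $e\in P_k$, $i\in J_k$ and $((\Gamma_k-\Gamma_k')e)_i=0$, then $e_i=0$.

Fact (F1) holds because $V_{k+1}\subset G_k$.

For (F2), take a relation $a^Tw_k\in V_{k+1}$ and clear all denominators in it. By (4), the product $\prod_i\big((1+z_{k,i})/(1-z_{k,i})\big)^{a_i}$ then belongs to $G_{k+1}$. Its logarithmic derivative gives $\sum_ia_i\,\partial z_{k,i}/(1-z_{k,i}^2)=0$, as required.

For (F3), the hypothesis and $\delta x_i(k)\ne0$ give $(x_i(k)+x_i'(k))e_i=0$. If the first factor vanishes, then $w_{k,i}+w_{k,n+i}=0$. This is one of the relations defining $H_k$, and it forces $2e_i=0$.

**Step 3: consequences of (6).** We first prove
$$\nu_k\le(m_{k-1}-s_k)_+,\qquad\chi_k\ge(l-s_k)_+ .\tag{8}$$

Let $B_k$ consist of the columns of $B$ indexed by $S_k$. If $\partial$ vanishes on $G_k(z_{k-1})$, then $\partial w_k=(e,e)$ with $e=B\,\partial u(k-1)$. By (F1), $e\in P_k\cap\operatorname{Im}B_{k-1}$. Since $B$ is generic and $P_k$ is rational of codimension $s_k$, this intersection has dimension $(m_{k-1}-s_k)_+$. This proves the first bound.

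By (F2) and (2), $\chi_k$ is at least the rank on $H_k$ of the map $(e,e')\mapsto C(\Gamma_ke-\Gamma_k'e')$. Choose $I\subset J_k$ with $|I|=l$. The vectors $(e,e)$ with $e\in P_k$ supported in $I$ form a space of dimension at least $l-s_k$. The columns of $C$ indexed by $I$ are independent, so (F3) shows that the map is injective on this space. This proves the second bound.

Call $k$ *fresh* if, for some $j\in J_k$, at least one of $w_{k,j}$ and $w_{k,n+j}$ lies outside $V_{k+1}$. Otherwise call $k$ *stale*. We claim that
$$k\text{ fresh}\ \Longrightarrow\ \chi_k\ge1.\tag{9}$$

Suppose that $k$ is fresh and $\chi_k=0$, and put $b=b_k$. Choose $\omega\in V_k^b$ such that
$$w_{k,i}=\ell_i^T\omega+g_i,\qquad\ell_i\in\mathbb Z^b,\quad g_i\in V_{k+1},\quad i=1,\dots,2n.$$
By (4), the field $G'=G_{k+1}(e^{2g_1},\dots,e^{2g_{2n}})$ is algebraic over $G_{k+1}$. The entries of $z_k$ are rational functions over $G'$ of $e^{2\omega_1},\dots,e^{2\omega_b}$. Since $\chi_k=0$, these $b$ exponentials are algebraically independent over $G'$.

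After clearing denominators, the first row of $C\,\delta x(k)=0$ is a polynomial relation among these exponentials. Its coefficients lie in $G'$ and are analytic on $\Omega$, and they must all vanish. Hence, for every $\theta\in\Omega$ and every $t\in\mathbb R^b$,
$$\sum_{i=1}^nc_{1i}\Big[\tanh\big(\ell_i^Tt+g_i(\theta)\big)-\tanh\big(\ell_{n+i}^Tt+g_{n+i}(\theta)\big)\Big]=0 .$$

Take $j\in J_k$ as in the definition of a fresh index. By symmetry, assume $\ell_j\ne0$. Choose $\theta\in\Omega$ at which $\delta x_j(k)\ne0$ and $c_{11},\dots,c_{1n}$ are linearly independent over $\mathbb Q$. The two affine functions in the $j$-th bracket are distinct, because they differ at $t=\omega(\theta)$.

Collect all terms whose argument is $\pm(\ell_j^Tt+g_j(\theta))$. Their total coefficient is an integer combination of the $c_{1i}$, in which $c_{1j}$ has coefficient $1$ or $2$. It is therefore nonzero, contradicting Property 2. This proves (9).

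The index $N$ is fresh. Otherwise $\delta x(N)$ would be a nonzero constant vector annihilated by $C$ for all $\theta\in\Omega$.

Call $k\in\{2,\dots,N\}$ *strict* if $m_{k-1}<l$. By (8) and (9), $\chi_k-\nu_k\ge0$ for all $k\ge2$, and $\chi_k-\nu_k\ge1$ if $k$ is fresh and strict. Since $N$ is fresh and strict, (5) and (6) give
$$\varphi_k\ge1,\qquad k=1,\dots,N.\tag{10}$$

If $k$ is stale, then $H_k$ consists of vectors $(e,e)$ with $e$ vanishing on $J_k$. Indeed, $w_{k,i}=w_{k,n+i}$ for $i\notin J_k$, and the other entries of $w_k$ lie in $V_{k+1}$. By (3) and (F1),
$$k\text{ stale}\ \Longrightarrow\ \rho_k=0\ \text{ and }\ \varphi_k\le b_k\le n-l-1.\tag{11}$$

**Step 4: consequences of (7).** Equation (2) at time $k-1$ reads $CA^{-1}(v(k-1)-v'(k-1))=0$. With (F1) and the genericity of $CA^{-1}$, it gives
$$T(w_k/G_k)\subseteq\{(e,e')\in H_k:CA^{-1}(e-e')=0\},\qquad\varphi_k\le b_k-\min(l,\rho_k).\tag{12}$$

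Now let $2\le k\le N$ and $q\in\mathbb Q^n\setminus\{0\}$. Consider a derivation $\partial$ vanishing on $G_k$, with $\partial w_k=t(q,q)$ for some $t\in\mathbb F$. Then
$$\partial x(k-1)=\partial x'(k-1)=\xi,\qquad\xi=A^{-1}\big(tq-B\,\partial u(k-1)\big).$$
By (F2), $\xi=\Gamma_{k-1}e=\Gamma_{k-1}'e'$ with $(e,e')\in H_{k-1}$.

The linear map $(t,\xi)\mapsto e-e'\in R_{k-1}$ is injective on the space of pairs obtained in this way. To see this, suppose $e=e'$. By (F3), $e$ vanishes on $J_{k-1}$, and hence so does $\xi$. The generic matrix $A^{-1}[\,q\ \ B_{k-1}]$ has at most $l+1$ columns, so by (3) its rows indexed by $J_{k-1}$ have full column rank. Thus $t=0$ and $\xi=0$.

The pairs with $t=0$ form a space of dimension $\mu_{k-1}$, and this dimension is at most $m_{k-1}$. If $(q,q)\in T(w_k/G_k)$, there is also a pair with $t=1$. We obtain
$$\mu_{k-1}\le\min(m_{k-1},\rho_{k-1}),\tag{13}$$
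$$(q,q)\in T(w_k/G_k)\ \Longrightarrow\ \mu_{k-1}<\rho_{k-1}.\tag{14}$$

By (7), (12) and (13),
$$\pi_k-\pi_{k+1}\le\mu_k-\min(l,\rho_k)\le0,\qquad1\le k<N.\tag{15}$$
We strengthen this as follows:
$$2\le k<N,\quad k\text{ strict},\quad\mu_k<l\ \Longrightarrow\ \pi_{k-1}<\pi_{k+1}.\tag{16}$$

By (15), only the case $\pi_k=\pi_{k+1}$ needs proof. In that case (7) and (15) give $\mu_k=b_k-\varphi_k=\min(l,\rho_k)$. Since $\mu_k<l$, we get $\rho_k<l$ and $\varphi_k=b_k-\rho_k=\dim P_k$. The matrix $CA^{-1}$ is injective on $R_k$, so (12) forces
$$T(w_k/G_k)=\{(e,e):e\in P_k\}.$$
By (10), $P_k$ contains a nonzero rational vector $q$. Then (14) gives $\mu_{k-1}<\rho_{k-1}$. Since $k$ is strict, also $\mu_{k-1}\le m_{k-1}<l$. Now (15) at the index $k-1$ gives $\pi_{k-1}<\pi_k$, which proves (16).

**Step 5: conclusion.** By (12) and (8),
$$\varphi_1-\chi_1\le n-s_1+(\rho_1-l)_+-(l-s_1)\le2(n-l).$$
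Hence (5) and (6), at $k=1$, show that
$$\text{at most }2(n-l)\text{ indices are both fresh and strict.}\tag{17}$$

*Case (a).* All the indices $2,\dots,N$ are strict, and there are more than $2(n-l)$ of them. By (17), one of them is stale. Let $h<N$ be the largest stale index. By (6) and (11),
$$\pi_h\le n-l-1-(N-h).$$
On the other hand, $\mu_k\le m_k<l$ for all $k<N$. Repeated use of (16), together with (5), gives $\pi_h\ge\lfloor(h-1)/2\rfloor\ge h/2-1$. The two bounds imply $N<2N-h\le2(n-l)$, a contradiction.

*Case (b).* Let $h_1<\dots<h_\tau$ be the indices that are stale and strict, and suppose $\tau\ge1$. By (11) and (13), $\mu_{h_i}=0$, so (16) applies to each $h_i$. The intervals $[h_i-1,h_i+1]$ with $i$ odd and $i<\tau$ have disjoint interiors and lie in $[1,h_\tau]$. Therefore $\pi_{h_\tau}\ge(\tau-1)/2$.

By (6), (11) and the contribution of the index $N$, we also have $\pi_{h_\tau}\le n-l-2$. Hence $\tau\le2(n-l)-2$, and this bound is also true when $\tau=0$.

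By (17), there are then at most $4(n-l)-2$ strict indices. Counting $u(0)$ as well, $m_k<l$ holds for at most $4(n-l)-1$ values of $k$. This contradicts (b) and completes the proof. ∎

The set $\mathcal N$ does not depend on the input or on the initial states. The input may thus be generated by any feedback law, designed with full knowledge of the weights. An arbitrarily small random perturbation of a trained model, drawn from a density on $\mathbb R^p$, lies outside $\mathcal N$ with probability one.

Part (b) covers single-input single-output networks. For example, with $\mathcal Q=10^{-6}\mathbb Z$, any sufficiently long real input sequence becomes universal when $4(n-1)$ of its values are rounded to six decimals, however far apart they are.

### A. Sharpness of the condition

For unrestricted real inputs, the inequality $l>m$ cannot be relaxed.

**Proposition 1.** Let Assumption 1 hold and let $l\le m$. For all $\theta$ in a nonempty open set, there is a constant input under which (1) has two distinct asymptotically stable equilibria with the same output.

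*Proof.* See the Appendix.

No observer can converge for all inputs and initial states of these networks. For a single output, the window length in Theorem 2(a) is also optimal.

**Proposition 2.** Let Assumption 1 hold, with $l=1$, $m\ge1$ and $1\in\mathcal Q$. For all $\theta$ in a nonempty open set, the input $u(k)=\mathbf 1$ of length $2n-1$ is not universal.

*Proof.* See the Appendix.

### B. Comparison with the observer conditions in [3] and [4]

A condition that uses only the bounds $0\le f_i'\le1$, or only the Lipschitz constant $1$, applies equally to linear activations with slopes in $(0,1)$. This limits what it can certify.

**Proposition 3.** Let Assumption 1 hold and let $m\ge1$. For all $\theta$ in a nonempty open set:

1. system (1) is not $\delta$ISS;
2. $\|A+BK\|<1$ for some matrix $K$;
3. there are $z\ne0$ and a diagonal matrix $\Lambda$, with diagonal entries in $(0,1)$, such that $Cz=0$ and $\Lambda Az=z$.

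*Proof.* See the Appendix.

By item 3, the network with $f(v)=\Lambda v$ and $u=0$ has the indistinguishable equilibria $0$ and $z$. Every sufficient condition for an observer that depends on $f$ only through these slope bounds therefore fails on this open set, even with $l=n-1$ outputs. In particular, $\|(A-LC)z\|=\|Az\|>\|z\|$ for every $L$. If $l>m$, Theorem 2 applies to almost every point of the same set.

## III. Observer design

Let $\mathbb X=[-1,1]^n$, which contains the state after one step. We restrict the input to a compact set $\mathbb U$.

**Assumption 2.** The set $\mathbb U$ is a product of $m$ factors. At most $l-1$ of them are compact intervals, and the others are finite subsets of $\mathcal Q$.

If $l>m$, every box satisfies this assumption. Consider the disturbed network
$$x(k+1)=f(Ax(k)+Bu(k)+d_x(k)),\qquad y(k)=Cx(k)+d_y(k),\tag{18}$$
where $d_x$ and $d_y$ are not measured, and the observer
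$$\hat x(k)=\Psi\big(u(k-N),\dots,u(k-1),\,y(k-N),\dots,y(k)\big).\tag{19}$$
The state $\zeta(k)$ of this observer is a shift register containing the last $N$ inputs and outputs. The register is a nilpotent linear system, and hence is $\delta$ISS.

**Proposition 4.** Let Assumptions 1 and 2 hold, with $\theta\notin\mathcal N$ and $N\ge2(n-l)+2$. There are $c>0$, $\alpha\in(0,1]$ and an $\alpha$-Hölder map $\Psi$ with values in $\mathbb X$ with the following property. Every solution of (18) with $x(0)\in\mathbb X$ and inputs in $\mathbb U$ satisfies
$$\|\hat x(k)-x(k)\|\le c\max_{k-N\le j\le k}\big(\|d_x(j)\|+\|d_y(j)\|\big)^\alpha,\qquad k\ge N.\tag{20}$$

*Proof.* For $a=(x(0),u(0),\dots,u(N-1))$ in $M=\mathbb X\times\mathbb U^N$, let $\Phi(a)=x(N)$ be the final state of (1), and let
$$\mathcal O(a)=(u(0),\dots,u(N-1),y(0),\dots,y(N)).$$
Both maps are analytic, $M$ is compact and semialgebraic, and $\mathcal O$ is injective on $M$ by Theorem 2(a). The Łojasiewicz inequality [16, Thm. 6.4] on $M\times M$ gives $c_0>0$ and $\alpha\in(0,1]$ such that
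$$\|\Phi(a)-\Phi(a')\|\le c_0\|\mathcal O(a)-\mathcal O(a')\|^\alpha.\tag{21}$$

Following McShane [17], define $\Psi_i(o)$ by saturating to $[-1,1]$ the value
$$\min_{a\in M}\big(\Phi_i(a)+c_0\|o-\mathcal O(a)\|^\alpha\big).$$
This function is $\alpha$-Hölder, and (21) gives $\Psi\circ\mathcal O=\Phi$ on $M$.

Let $\varepsilon$ be the largest value of $\|d_x(j)\|+\|d_y(j)\|$ in the window. Since $f$ is Lipschitz, the states and outputs of (18) in the window differ by at most $c_1\varepsilon$ from those of (1) started at $x(k-N)$ with the same inputs. Hence $\|\hat x(k)-x(k)\|\le c_1\varepsilon+c_2\varepsilon^\alpha$, with $c_1,c_2$ independent of the solution. The error is also at most $2\sqrt n$, and (20) follows. ∎

Without disturbances, the estimate is exact from time $N$ on. The network then also obeys the exact nonlinear autoregressive exogenous equation
$$y(k+1)=Cf\big(A\hat x(k)+Bu(k)\big),$$
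with $\hat x(k)$ given by (19), even if it never forgets its initial state.

For digital inputs, a longer window makes the gain in (20) linear.

**Proposition 5.** Let Assumption 1 hold and let $N\ge n(n+2)$. For almost every $\theta$ and every finite product set $\mathbb U\subset\mathcal Q^m$, Proposition 4 holds with $\alpha=1$.

*Proof.* See the Appendix.

## IV. Controller design with $\delta$ISS guarantees

We now show that the observer and the state feedback can be designed separately. Let the reference $r(k)$ take values in a compact set $\mathbb S$.

**Theorem 3.** Let Assumptions 1 and 2 hold, let $\theta\notin\mathcal N$, and let $N$ and $\Psi$ be as in Proposition 4. Let $\kappa:\mathbb X\times\mathbb S\to\mathbb U$ be continuous, and suppose that
$$x(k+1)=f\big(Ax(k)+B\kappa(x(k),r(k))\big)\tag{22}$$
is $\delta$ISS on $\mathbb X$ with input $r$. Then the interconnection of (1), (19) and $u(k)=\kappa(\hat x(k),r(k))$ is $\delta$ISS with input $r$ and state
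$$X=(x,\zeta)\in\mathbb X\times\mathbb U^N\times(C\mathbb X)^N.$$
For every initial content of the register, its plant state obeys (22) for all $k\ge N$.

*Proof.* The state set is compact and invariant, and the closed-loop transition map is continuous. From time $N$ on, the register contains actual data of the plant. Hence $\hat x(k)=x(k)$ for $k\ge N$, which proves the last claim.

For $k\le2N$, $X(k)$ is a continuous function of $X(0)$ and $r(0),\dots,r(k-1)$. For $k\ge2N$, it is one fixed continuous function of $x(k-N)$ and $r(k-N),\dots,r(k-1)$. These finitely many functions are defined on compact sets, so they have a common modulus of continuity $\eta\in\mathcal K_\infty$.

Take two solutions, and set $s=\|X(0)-X'(0)\|$ and $\varepsilon=\|\vec r-\vec r'\|_\infty$. For $k\le2N$,
$$\|X(k)-X'(k)\|\le\eta(s)+\eta(\varepsilon).$$
For $k\ge2N$, apply the $\delta$ISS estimate of (22) from time $N$:
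$$\|x(k-N)-x'(k-N)\|\le\beta(2\eta(s),k-2N)+\beta(2\eta(\varepsilon),0)+\gamma(\varepsilon).$$
It follows that
$$\|X(k)-X'(k)\|\le\eta\big(2\beta(2\eta(s),k-2N)\big)+\eta\big(2\beta(2\eta(\varepsilon),0)+2\gamma(\varepsilon)\big)+\eta(\varepsilon).$$
The bounds on the two time ranges are dominated by the sum of a $\mathcal{KL}$ function of $(s,k)$ and a $\mathcal K_\infty$ function of $\varepsilon$. ∎

**Example: static linear state feedback.** Let $m<l<n$ and $\kappa(x,r)=Kx+r$, where $K$ is obtained from the LMI in [3, Prop. 11]. That LMI provides a diagonal $P\succ0$ with
$$(A+BK)^TP(A+BK)-P\prec0,$$
which makes (22) $\delta$ISS by [3, Thm. 2]. Take a box $\mathbb U$ containing $K\mathbb X+\mathbb S$. By Theorem 3, for almost all weights, feasibility of this LMI alone guarantees a $\delta$ISS output-feedback loop.

On the open set of Proposition 3, the inequality holds with $P=I_n$. Almost every network in this set can thus be made $\delta$ISS by output feedback, although it is not $\delta$ISS itself and admits no slope-based observer certificate.

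## V. Conclusions

Almost every tanh network with more outputs than inputs reveals its state within $2n+1$ samples, under every input. For bounded inputs, this gives a finite-time observer with a disturbance bound, and allows continuous $\delta$ISS state-feedback designs to be implemented from the outputs. With as many inputs as outputs and fewer outputs than neurons, observability under all inputs fails on an open set of weights. It is restored for almost all weights by rounding one input at finitely many instants.

Several questions remain open. The constants in (20) are not explicit and may be large, and no efficient way of evaluating $\Psi$ is claimed. A linear disturbance gain is proved only for finite input sets. The proof also does not cover networks with both tanh and linear neurons, or with a prescribed sparsity pattern.

## Appendix

The first two proofs use the scalar equation $x=\tanh(2x+t)$. For $t$ near $0$, it has analytic solutions $x_+(t)>0.9$ and $x_-(t)=-x_+(-t)$. Their multipliers $\lambda_\pm(t)=2(1-x_\pm(t)^2)$ lie in $(0,1)$, and
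$$\frac{dx_\pm}{dt}=\frac{\lambda_\pm}{2(1-\lambda_\pm)}>0 .$$
Hence $\lambda_+$ is strictly decreasing, $\lambda_-$ is strictly increasing, and $\lambda_+(0)=\lambda_-(0)$. The gap $g=x_+-x_-$ is positive and satisfies $g'(t)<0$ for small $t>0$.

*Proof of Proposition 1.* Fix a small $\bar t>0$ and take
$$A=2I_n,\qquad B=\begin{bmatrix}I_l&0\\0&0\end{bmatrix},\qquad C=\begin{bmatrix}I_l&-\dfrac{g(\bar t)}{g(0)}\mathbf 1&0\end{bmatrix}.$$
Set $u_i=0$ for $i>l$. The vectors with entries $x_+((Bu)_i)$ and $x_-((Bu)_i)$ are two exponentially stable equilibria. Their outputs differ by the vector with entries $g(u_i)-g(\bar t)$, $i=1,\dots,l$. This vector vanishes at $u_1=\dots=u_l=\bar t$, where its Jacobian $g'(\bar t)I_l$ is invertible. By the implicit function theorem, both equilibria and this zero persist under small changes of $\theta$. ∎

*Proof of Proposition 2.* Take $A=2I_n$, and choose $B$ so that the entries $t_i$ of $B\mathbf 1$ are small, positive and distinct. Since $n\ge2$, there is a row $C$ with nonzero entries $c_i$ and $\sum_ic_ig(t_i)=0$. The map
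$$(x(0),x'(0))\mapsto\big(y(k)-y'(k)\big)_{k=0}^{2n-1}$$
from $\mathbb R^{2n}$ to $\mathbb R^{2n}$ vanishes at the pair of equilibria with entries $x_+(t_i)$ and $x_-(t_i)$. Its Jacobian there has entries $\pm c_i\lambda_\pm(t_i)^k$. This is a Vandermonde matrix with $2n$ distinct nodes and rescaled columns, so it is invertible. The zero therefore persists, with $x(0)\ne x'(0)$, under small changes of $\theta$. ∎

*Proof of Proposition 3.* Let $A_0=\frac2n\mathbf 1\mathbf 1^T$, let the first column of $B_0$ be $\mathbf 1$, and let $C_0$ have rank $l$ with $C_0\mathbf 1=0$. Consider $\theta$ close to $(A_0,B_0,C_0)$.

The matrix $A$ has an eigenvalue close to $2$, so the origin is unstable for $u=0$. This proves item 1.

Let $K$ have first row $-\frac2n\mathbf 1^T$ and all other rows zero. Then $A_0+B_0K=0$, and item 2 follows by continuity.

Finally, $\ker C$ contains a vector $z$ close to $\mathbf 1$, and $Az$ is close to $2\cdot\mathbf 1$. Item 3 holds with $\Lambda=\operatorname{diag}(z_i/(Az)_i)$. ∎

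*Proof of Proposition 5.* We show that, for almost every $\theta$ and all inputs in $\mathcal Q^m$, the map $x(0)\mapsto(y(0),\dots,y(N))$ has a Jacobian of rank $n$ everywhere. This suffices. The map is injective by Theorem 2(a), so it then has a Lipschitz inverse on the image of the compact set $\mathbb X$. Since $\mathbb U^N$ is finite, (21) holds with $\alpha=1$.

It is enough to treat $l=1$ and one fixed input sequence. Suppose that the rank condition fails for a set of $\theta$ of positive measure. As in Step 1 of the proof of Theorem 2, we obtain a trajectory, analytic in $\theta\in\Omega$, along which the Jacobian has rank less than $n$. Thus there are nonzero vectors $\xi(k)\in\mathbb F^n$ with $\xi(k)=\Gamma_kA\xi(k-1)$ and $C\xi(k)=0$.

Repeat the definitions of Step 2 for this single trajectory, with $z_k=x(k)$ and $w_k=v(k-1)$. Relations (5)–(7) remain valid, with $\varphi_k\le b_k\le n$ and $\chi_k\ge0$. Since the inputs are constant, $\mathbb K(z_k)=\mathbb K(w_{k+1})$. Hence $G_k=\mathbb K(z_k,\dots,z_N)$ and $\mu_k=0$.

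Call $k$ *flat* if $\varphi_k=b_k$. By (6), $\pi_N\le n$. By (5) and (7), at most $n$ indices $k<N$ are not flat.

For $1\le k\le N-n+2$, the vector $\xi(k-1)$ is annihilated by the $n$ rows
$$C,\quad C\Gamma_kA,\quad\dots,\quad C\Gamma_{k+n-2}A\cdots\Gamma_kA .$$
Their determinant is a polynomial $\Delta$, and so
$$\Delta(\theta;z_k,\dots,z_{k+n-2})=0.\tag{23}$$
Whenever the matrices $\Gamma_j$ are invertible, $\Delta$ is a nonzero polynomial in $\theta$. Indeed, if $A$ is a cyclic shift and $C=[1\ 0\ \cdots\ 0]$, the rows are nonzero multiples of distinct coordinate vectors.

Thus the entries of $\theta$ are algebraically dependent over $\mathbb R(z_k,\dots,z_N)$. By (4), this field has transcendence degree at most $\sum_{j\ge k}b_j$ over $\mathbb R$. It follows that $\operatorname{td}(G_k/\mathbb K)<\sum_{j\ge k}b_j$, and (5) gives $\varphi_k\ge1$.

We next show that $b_{k-1}=n$ whenever $k$ is flat and $2\le k\le N-n+1$. Choose a basis $\omega_1,\dots,\omega_b$ of $V_k/V_{k+1}$ among the entries of $w_k$, where $b=\varphi_k\ge1$. By flatness, it is algebraically independent over $G_k$. Therefore
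$$x(k-1)=h\,\omega_1+h_0,$$
where $h=A^{-1}q$ for a nonzero rational vector $q$, and $h_0$ has entries in $G_k(\omega_2,\dots,\omega_b)$.

If $b_{k-1}<n$, then by (4) there is $a\in\mathbb Z^n\setminus\{0\}$ such that
$$\prod_{i=1}^n\left(\frac{1+x_i(k-1)}{1-x_i(k-1)}\right)^{a_i}\in G_k .$$
This product is constant as a rational function of $\omega_1$. Its $i$-th fraction has the expansion $-\big(1+2/(h_i\omega_1)+O(\omega_1^{-2})\big)$ at infinity, so $\sum_ia_i/h_i=0$. This is impossible because $h$ is generic. Hence $b_{k-1}=n$.

The range $2,\dots,N-n+1$ contains at least $n^2+n$ indices, of which at most $n$ are not flat. It therefore contains $n$ consecutive flat indices $j,\dots,j+n-1$. By the previous claim, $\varphi_i=b_i=n$ for $i=j,\dots,j+n-2$. Since $\mathbb K(w_i)=\mathbb K(z_{i-1})$, the entries of $z_{j-1},\dots,z_{j+n-3}$ are algebraically independent over $\mathbb K$. This contradicts (23) at $k=j-1$. ∎
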